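# The Price of a Reduced Set: Learnware Specifications Are Accurate at Rate 1/M

Claude

*Autonomous unpublished manuscript*

## Abstract

A learnware describes its training data by a reduced kernel mean embedding (RKME), a weighted sum of $M$ kernel functions. In an infinite-dimensional space, the guarantees of Zhang et al. (2021) for handling unseen jobs charge $M^{-1/2}$ for this reduction, so they match the sampling error only when nothing is compressed. We ask how accurate an RKME is at the points where a user evaluates it. For every bounded kernel and every dataset, some size $m\le M$ gives uniform error $O(1/M)$. This order is optimal, and in high dimension it is quadratically smaller than the optimal error of kernel density coresets. A convex program turns it into a job selector and a mixture proportion estimator that pay $O(1/(\gamma^2M))$ for the reduction when jobs are separated with margin $\gamma$. No selector based on exact RKMEs does better. Negative weights are essential: for the Gaussian kernel, $M$-point distributions can have uniform error $\Omega(M^{-4/5})$. They nevertheless attain $\widetilde O(M^{-2/3})$ in polynomial time, in every dimension.

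## 1 Introduction

A learnware market (Zhou 2016) stores trained models together with specifications, from which a user decides which model should handle each of her samples. The RKME specification (Wu et al. 2020) replaces a developer's $N$ training points by $M$ constructed points with real weights. Zhang et al. (2021) showed that it remains useful when part of the user's data belongs to a job that nobody has uploaded.

For infinite-dimensional kernels, both of their theorems contain a term $M^{-1/2}$ beside the sampling term $N^{-1/2}$. Their Remark 1 observes that $M=10$ nevertheless works well with $N=2500$. The exponent comes from the Hilbert norm of the approximation error, which cannot be improved in general. The user, however, can also read a specification as a function and evaluate it on her samples. This suggests a question: *how accurate is an RKME at points that its developer has never seen, and what is that accuracy worth to the user?*

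We show that the uniform error has order $1/M$, with no dependence on the dimension (Theorem 1). The best dimension-free rate that we know of in earlier work is $M^{-1/2}$, which is optimal for subsets of the data (Phillips and Tai 2018, 2020).

We then give a deploying procedure that inherits the faster rate when the jobs are well separated (Theorem 2). About $\sqrt N/\gamma$ points therefore bring the cost of the reduction down to the sampling term. A matching lower bound holds for every deploying procedure (Theorem 3).

Finally, Zhang et al. treat the specification as a distribution, both when generating mimic data and when estimating proportions. We prove that an $M$-point distribution cannot have the same accuracy (Theorem 4), although it can still beat every coreset (Theorem 5).

## 2 Preliminary

**Embeddings and Reduced Sets.** Let $k$ be a positive definite kernel on $\mathcal X$ with $k(x,x)\le1$. Its reproducing kernel Hilbert space is $\mathcal H$, with norm $\|\cdot\|$. We write $\|h\|_\infty=\sup_x|h(x)|\le\|h\|$. The embedding of a measure $P$ is $\mu_P=\int k(x,\cdot)\,dP(x)$. For an empirical measure, it is the kernel density estimate.

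A reduced set of size $M$ represents $\widetilde\mu=\sum_{m=1}^M\beta_mk(z_m,\cdot)$, where $\beta_m\in\mathbb R$ and $z_m\in\mathcal X$. An *exact RKME* of $P$ solves

$$\min_{\beta,z}\ \|\mu_P-\widetilde\mu\|^2.\tag{1}$$

The Gaussian kernel is $k(x,y)=e^{-|x-y|^2}$ on $\mathbb R^d$. Other bandwidths follow by rescaling. In the Gaussian case, $\psi$ denotes a feature map of $\sqrt k$.

**Known Tools.** We use three results. The first follows from McDiarmid's inequality.

*Fact 1.* Let $\Delta$ be the distance between the average and the expectation of $n$ i.i.d. Hilbert space vectors of norm at most one. Then $\mathbb E\Delta^2\le1/n$, and $\Delta\le(1+\sqrt{2\log(1/\delta)})/\sqrt n$ with probability at least $1-\delta$.

*Fact 2 (Phillips and Tai 2020).* For the Gaussian kernel and $0<\varepsilon<1/2$, every dataset in $\mathbb R^d$ has a subset of size $O(\varepsilon^{-1}\sqrt{d\log(1/\varepsilon)})$ whose empirical embedding is uniformly within $\varepsilon$ of the original. It can be found in randomized polynomial time.

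*Fact 3 (from Rudi, Camoriano, and Rosasco 2015, Lemma 6).* Let $0<\varepsilon<1/2$, and draw at least $c\,\varepsilon^{-1}\log(1/\varepsilon)$ points $y_j$ independently from $P$, where $c$ is an absolute constant. With probability at least $0.9$, every vector $a$ of norm at most one that is orthogonal to all $\psi(y_j)$ satisfies $\int\langle a,\psi(y)\rangle^2dP(y)\le\varepsilon$.

## 3 Problem Setup

We use the two-stage protocol of Zhang et al. (2021).

**Uploading Stage.** Developer $i\in[C]$ draws $N$ points from $\mathcal D^i_X$, forms their empirical embedding $\widehat\mu_i$, and uploads a reduced set $\widetilde\mu_i$.

**Definition 1.** A specification $\widetilde\mu$ is *$\rho$-accurate* for the embedding $\widehat\mu$ of a distribution if the residual $r=\widehat\mu-\widetilde\mu$ satisfies $\|r\|_\infty\le\rho$ and $|\langle r,\widetilde\mu\rangle|\le\rho$.

The second condition is automatic for least-squares weights. It follows from the first when $\widetilde\mu$ embeds a distribution. Together, the two conditions give

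$$\|r\|^2=\langle r,\widehat\mu\rangle-\langle r,\widetilde\mu\rangle\le2\rho.\tag{2}$$

**Deploying Stage.** The user draws unlabeled points $x_1,\dots,x_{N_t}$ from $\sum_{i=1}^Cw_i\mathcal D^i_X+w_{\mathsf u}\mathcal D^{\mathsf u}_X$. Both the proportions and the unseen job $\mathcal D_X^{\mathsf u}$ are unknown. She assigns each point to a job in $\mathcal I=[C]\cup\{\mathsf u\}$. We write $\mathrm{err}$ for the fraction assigned wrongly.

Put $y_{ij}=1$ if $x_j$ came from job $i$, and $y_{ij}=-1$ otherwise.

**Definition 2.** The *overlap at margin $\gamma$* is

$$L_\gamma=\sum_{i=1}^C\ \inf_{g}\ \frac1{N_t}\sum_{j=1}^{N_t}\big(1-y_{ij}\,g(x_j)\big)_+ .$$

The $i$-th infimum ranges over functions $g=h+\text{constant}$ with $\|h\|\le1/\gamma$ and $\mathbb E_{\mathcal D_X^i}[g]\ge0$.

Thus $L_\gamma=0$ when each uploaded job is separated from the other jobs with margin $\gamma$. Nobody needs to know $\gamma$ or the separating functions.

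## 4 Our Approach

### 4.1 Choosing the Reduced Set

Let $\widetilde\mu^{(m)}$ be reduced sets of sizes $m=0,1,\dots$, with residuals $r_m=\mu_P-\widetilde\mu^{(m)}$. For $0<\theta\le1$, call the sequence *$\theta$-admissible* if

$$\langle r_m,\widetilde\mu^{(m)}\rangle=0,\qquad \|r_{m+1}\|^2\le\|r_m\|^2-\theta^2\|r_m\|_\infty^2.\tag{3}$$

Appending a point $x$ with weight $r_m(x)$ lowers the squared error by at least $r_m(x)^2$. Hence exact RKMEs, when they exist, form a $1$-admissible sequence.

The incremental construction of Schölkopf et al. (1999) is $\theta$-admissible if each step adds a point with $|r_m(x)|\ge\theta\|r_m\|_\infty$ and then refits the weights. Such a sequence exists for every $\theta<1$.

Given a budget $M$, the developer uploads the size $m\in\{\lfloor M/2\rfloor,\dots,M\}$ with the smallest decrease $\|r_m\|^2-\|r_{m+1}\|^2$.

### 4.2 Matching the User's Data

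For each job, the user looks for the largest part of her data that could have produced its specification. Given $f\in[0,1]^{N_t}$, put

$$w=\frac1{N_t}\sum_jf_j,\qquad \mu_f=\frac1{N_t}\sum_jf_j\,k(x_j,\cdot).$$

Fix a failure probability $\delta$, and set

$$\Lambda=1+\sqrt{2\log((2C+1)/\delta)},\qquad \xi(w)=\Lambda\Big(\frac{w}{\sqrt N}+\sqrt{\frac w{N_t}}\Big).$$

For job $i$, she maximizes $w$ over $f$ and $R\in\mathcal H$ subject to

$$\begin{gathered}\|\mu_f-w\widetilde\mu_i-R\|\le\xi(w),\\ \max_j|R(x_j)|\le w\rho,\qquad|\langle R,\widetilde\mu_i\rangle|\le w\rho,\qquad\|R\|\le w\sqrt{2\rho}.\end{gathered}\tag{4}$$

Here $R$ absorbs the reduction error, and $\xi$ allows for the sampling error. Projecting $R$ onto the span of $\widetilde\mu_i$ and the $k(x_j,\cdot)$ preserves all constraints. So (4) is a finite-dimensional convex program.

### 4.3 The Resulting Selector

Let $f^i$ solve (4) for job $i$. The user assigns $x_j$ to any job $i$ with $f^i_j>1/2$, and to $\mathsf u$ if there is none. Her estimate $\widehat w_i$ is the fraction of points assigned to $i\in\mathcal I$.

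## 5 Theoretical Analysis

All proofs are in the appendices.

### 5.1 Uniform Error of the Specification

**Theorem 1.** *For every kernel as above, every distribution $P$ and every $\theta$-admissible sequence,*

$$\sum_{m\ge M}\|r_m\|_\infty^2\le\frac1{\theta^4(M+1)}.$$

*The reduced set chosen in Section 4.1 is $\rho$-accurate with $\rho=2/(\theta^2(M+1))$.*

*Conversely, for the Gaussian kernel and every $\varepsilon<1/(2M+2)$, some dataset in $\mathbb R$ has no reduced set of size $M$ with uniform error at most $\varepsilon$.*

In particular, exact RKMEs have uniform error at most $2/M$ for at least three quarters of the sizes in $[M,2M)$, although (1) never mentions the uniform norm.

### 5.2 Error of the Selector and the Proportions

**Theorem 2.** *Suppose all specifications are $\rho$-accurate. With probability at least $1-\delta$, simultaneously for all $\gamma>0$,*

$$\mathrm{err}\le8L_\gamma+\frac{48\rho}{\gamma^2}+\frac{48\Lambda}{\gamma}\Big(\frac1{\sqrt N}+\sqrt{\frac C{N_t}}\Big),$$

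$$\sum_{i\in\mathcal I}|\widehat w_i-w_i|\le2\,\mathrm{err}+\Lambda\sqrt{\frac{C+1}{N_t}}.$$

For fixed $\theta$, the reduction therefore costs $O(1/(\gamma^2M))$, whatever the size of the market. For exact RKMEs, this cost is necessary even without sampling error.

**Theorem 3.** *Let $k$ be Gaussian, $M\ge1$ and $0<\gamma\le1/3$. There is a finite family of instances, each with one uploaded job, one unseen job and $L_\gamma=0$, with the following properties.*

1. *The exact RKMEs of $\mathcal D^1_X$ of sizes $1,\dots,M$ exist and are unique.*
2. *Every procedure that sees these RKMEs, the user's data and their marginal distribution has, on some instance,*

$$\mathbb E[\mathrm{err}]\ge\min\Big\{\frac13,\ \frac1{54\gamma^2M}\Big\}.$$

**Remark 1.** Theorem 2 controls the 0-1 error with unknown proportions, and it is informative when $L_\gamma$ is small. The separability assumption of Zhang et al. permits heavily overlapping jobs. We do not claim a $1/M$ rate under that assumption alone.

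### 5.3 Specifications That Are Distributions

In this subsection the kernel is Gaussian and the dimension is unrestricted.

**Theorem 4.** *There is an absolute constant $c>0$ such that, for every $M$, some empirical distribution $P$ satisfies*

$$\|\mu_P-\mu_\nu\|_\infty\ge cM^{-4/5}$$

*for all nonnegative measures $\nu$ with at most $M$ atoms and total mass at most one. Without the restriction on the mass, the statement holds with $cM^{-4/5}e^{-12\sqrt{\log M}}$.*

**Theorem 5.** *Given a dataset in $\mathbb R^d$ with empirical distribution $P$, and $0<\varepsilon<1/2$, a randomized algorithm uses polynomially many real arithmetic operations and returns a distribution $\nu$ with $O(\varepsilon^{-3/2}\log(1/\varepsilon))$ atoms. With constant probability, $\|\mu_P-\mu_\nu\|_\infty\le\varepsilon$. The size bound does not depend on $d$.*

The worst-case uniform errors are therefore as follows.

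| Summary with $M$ points | Uniform error |
|---|---|
| Subset of the data, equal weights (Phillips and Tai 2018) | $\Theta(M^{-1/2})$ |
| Distribution on constructed points | $\Omega(M^{-4/5})$ and $O((\log M/M)^{2/3})$ |
| Constructed points, real weights | $\Theta(M^{-1})$ |

**Remark 2.** Like (1), the construction behind Theorem 1 requires a global search over $\mathcal X$, and we do not claim that it runs in polynomial time. Theorems 2 and 5 together give a polynomial-time protocol in which the reduction costs $\widetilde O(\gamma^{-2}M^{-2/3})$.

## 6 Related Work and Discussion

**Related Topics.** Our setting is that of Zhang et al. (2021), whose proportion estimator adapts that of Ramaswamy, Scott, and Tewari (2016). Cruz Cortés and Scott (2017) used sparse kernel means to estimate the proportions of known classes. With raw positive examples, fast rates in the realizable case go back to Liu et al. (2002). That analysis needs a random sample, which a reduced set is not.

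The closest approximation results concern kernel density coresets. Phillips and Tai (2018, 2020) proved Fact 2 and a lower bound of order $\min\{\sqrt d/\varepsilon,\varepsilon^{-2}\}$ on their size. Tai (2022) obtained size $O(1/\varepsilon)$ for the Gaussian kernel in fixed dimension. The refinements of Bozzai and Rothvoss (2023) and kernel thinning (Dwivedi and Mackey 2024) also depend on the dimension.

In the Hilbert norm, positive weights admit strong spectral guarantees (Hayakawa, Oberhauser, and Lyons 2022). They lose nothing in bounds that depend only on singular numbers (Neumayer, Schäfer, and Ullrich 2026). Theorem 4 shows that positivity does change the dimension-free rate in the uniform norm.

**Related Techniques.** The proof of Theorem 1 combines two known ideas: the recursion for orthogonal greedy approximation (DeVore and Temlyakov 1996), and the use of the second half of a descent to make a gradient small (Nesterov 2012). What we add is the consequence for reduced sets and density estimates.

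Program (4) is a variant of kernel mean matching (Huang et al. 2006). Its analysis uses the argument of Chow (1961) that a halfspace is determined by its mass and mean. The new step is to bound the reduction error in proportion to the misassigned mass.

Appendix C writes the kernel as a square in order to bound quadrature error, as do Hinrichs et al. (2022).

## 7 Conclusion

A suitably sized RKME has uniform error of order $1/M$ in any dimension. For separated jobs, it costs the user $\Theta(1/(\gamma^2M))$ in the worst case, even when an unseen job is present. Our results are theoretical and make no claim about privacy. Two questions remain open: the exact exponent for distributions, which lies between $2/3$ and $4/5$, and whether the rate $1/M$ is attainable in polynomial time.

## Appendix A: Proof of Theorem 1

**Upper Bound.** Put $a_m=\|r_m\|^2$. The first part of (3) gives

$$a_m=\langle r_m,\mu_P\rangle=\int r_m\,dP\le\|r_m\|_\infty.$$

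The second part then gives $a_{m+1}\le a_m(1-\theta^2a_m)$. Thus $1/a_{m+1}\ge1/a_m+\theta^2$ as long as the terms are positive. Since $a_0\le1$, we obtain $a_m\le1/(\theta^2(m+1))$. Summing $\theta^2\|r_m\|_\infty^2\le a_m-a_{m+1}$ over $m\ge M$ proves the first claim.

Let $s=\lfloor M/2\rfloor$. The decreases at sizes $s,\dots,M$ sum to at most $a_s$. The chosen size $m$ therefore satisfies

$$\|r_m\|_\infty^2\le\frac1{\theta^4(s+1)(M-s+1)}\le\frac4{\theta^4(M+1)^2}.$$

**Lower Bound.** Let $P$ be uniform on $\{T,2T,\dots,(M+1)T\}$, and suppose $\|\mu_P-\widetilde\mu\|_\infty\le\varepsilon$. For $T$ large in terms of $M$ and $\varepsilon$, the function $\widetilde\mu$ exceeds $1/(2M+2)$ at each data point $jT$, and is below that value at $jT\pm T/2$. It consequently has at least $2M+1$ critical points.

On the other hand, $e^{x^2}\widetilde\mu'(x)$ is a nonzero sum of $M$ real exponentials with affine coefficients. By repeated use of Rolle's theorem, it has at most $2M-1$ zeros. This is a contradiction. ∎

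## Appendix B: Proof of Theorem 2

For job $i$, let $f^*$ be the indicator of its points in the user's data, and let $w^*$ be the mean of $f^*$. Apply Fact 1 to each developer's sample, to each uploaded job's part of the user's sample conditionally on the job labels, and to the one-hot vectors of those labels. With probability at least $1-\delta$, every uploaded job satisfies

$$\|e^*\|\le\xi(w^*),\qquad e^*:=\mu_{f^*}-w^*\widehat\mu_i,$$

and the empirical proportions are within $\Lambda\sqrt{(C+1)/N_t}$ of the true ones in $\ell_1$. The last statement gives the second inequality of the theorem. We now fix $i$ and omit its index.

**Feasibility.** Let $r=\widehat\mu-\widetilde\mu$. By Definition 1 and (2), the pair $(f^*,w^*r)$ satisfies (4). An optimal pair $(f,R)$ therefore has $s:=w-w^*\ge0$. Put

$$t=\frac1{N_t}\sum_j|f_j-f^*_j|\ \ge s,\qquad \sigma=\frac1{N_t}\sum_j(f_j-f_j^*)\delta_{x_j}-s\widehat P,$$

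where $\widehat P$ is the developer's empirical distribution. The signed measure $\sigma$ has total mass zero.

**Upper Bound on $\|\mu_\sigma\|$.** With $e=\mu_f-w\widetilde\mu-R$, we have

$$\mu_\sigma=(R-wr)+(e-e^*),\qquad\|e-e^*\|\le2\xi(w).$$

At the user's points, $|R-wr|\le2w\rho$. Moreover,

$$|\langle R-wr,\widehat\mu\rangle|\le|\langle R,\widetilde\mu\rangle|+\|R\|\|r\|+w\|r\|_\infty\le4w\rho.$$

Integrating $\mu_\sigma$ against $\sigma$ gives

$$\|\mu_\sigma\|^2\le2w\rho t+4w\rho s+2\xi(w)\|\mu_\sigma\|.$$

Hence $\|\mu_\sigma\|\le\sqrt{6w\rho t}+2\xi(w)$.

**Lower Bound on $\|\mu_\sigma\|$.** Let $g=h+\text{constant}$ be as in Definition 2, with empirical hinge loss $\ell$. Then $\int g\,d\widehat P\ge-\Lambda/(\gamma\sqrt N)$. Since $f_j^*-f_j=y_j|f_j-f_j^*|$ and $\sigma$ has mass zero,

$$\frac{\|\mu_\sigma\|}\gamma\ge-\int g\,d\sigma=\frac1{N_t}\sum_j|f_j-f_j^*|\,y_jg(x_j)+s\int g\,d\widehat P\ge t-\ell-\frac{\xi(w)}\gamma.$$

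**Combining the Bounds.** Write $\kappa=\rho/\gamma^2$, $a=\Lambda/(\gamma\sqrt N)$ and $b=\Lambda/(\gamma\sqrt{N_t})$. We have shown that

$$t\le\ell+\sqrt{6\kappa wt}+3aw+3b\sqrt w.$$

We may assume $6\kappa+3a\le1/4$ and $b\sqrt C\le1/3$, since otherwise the claimed bound exceeds one. Now use

$$w\le w^*+t,\qquad\sqrt{6\kappa wt}\le t/4+6\kappa w,\qquad3b\sqrt t\le t/4+9b^2.$$

These inequalities give

$$t\le4\ell+(24\kappa+12a)w^*+12b\sqrt{w^*}+36b^2.$$

Take the infimum over $g$ and sum over the jobs. Since $\sum_iw_i^*\le1$ and $\sum_i\sqrt{w_i^*}\le\sqrt C$,

$$\sum_it_i\le4L_\gamma+24\kappa+12a+24b\sqrt C.$$

A point $x_j$ is misassigned only if $|f^i_j-f^{*i}_j|\ge1/2$ for some $i$. Thus $\mathrm{err}\le2\sum_it_i$. ∎

## Appendix C: Proof of Theorem 3

**The Instances.** Let $q=\min\{M,\lfloor1/(9\gamma^2)\rfloor\}$ and work in $\mathbb R^{M+2q}$. The user's distribution $Q$ gives mass proportional to $2M+1-j$ to the *heavy* point $x_j=Te_j$, for $j\in[M]$. It gives mass proportional to $M$ to each *light* point $\pm Te_{M+l}$, for $l\in[2q]$. The light points have total mass at least $4qM/(6M^2)=2q/(3M)$.

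For each $q$-subset $S\subset[2q]$, let the uploaded job $P_S$ be $Q$ conditioned on the heavy points and the light pairs indexed by $S$. The other $2q$ points form the unseen job.

All limits below are as $T\to\infty$. The kernel matrix of the support tends to the identity. For large $T$, some $h$ with $\|h\|\le3\sqrt q\le1/\gamma$ therefore equals $0$ on the uploaded job and $-2$ on the unseen job. Taking $g=1+h$ shows that $L_\gamma=0$.

**Locating the Minimizers.** Fix $m\le M$, and let $p_j=P_S(\{x_j\})$. The map $k(x,\cdot)\mapsto\psi(x)\otimes\psi(x)$ is an isometry into the Hilbert–Schmidt operators. Under it, a reduced set $\widetilde\mu$ of size $m$ has rank at most $m$.

Orthonormalize the vectors $\psi(x)$ over the support of $P_S$. This shows that $\mu_{P_S}$ is within $o(1)$ of a positive operator $A$ whose nonzero eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are the masses of $P_S$. In particular, $\lambda_m>\lambda_{m+1}$.

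Let $U_0$ project onto the top $m$ eigenvectors of $A$, and let $U$ project onto the range of $\widetilde\mu$. Expanding $\operatorname{tr}(UA^2)$ in the eigenbasis gives

$$\begin{aligned}\|A-\widetilde\mu\|^2&=\operatorname{tr}A^2-\operatorname{tr}(UA^2)+\|UA-\widetilde\mu\|^2\\&\ge\sum_{j>m}\lambda_j^2+(\lambda_m^2-\lambda_{m+1}^2)\big(m-\operatorname{tr}(UU_0)\big)+\|UA-\widetilde\mu\|^2.\end{aligned}$$

The candidate $\mu^0=\sum_{j\le m}p_jk(x_j,\cdot)$ has squared error $\sum_{j>m}\lambda_j^2+o(1)$. Every reduced set that is at least as good therefore satisfies $\|U-U_0\|=o(1)$ and $\|\widetilde\mu-\mu^0\|=o(1)$, uniformly.

Such a reduced set has rank $m$, so its range contains $\psi(z)$ for each of its points $z$. It follows that $\sum_{j\le m}k(z,x_j)=1-o(1)$. Thus $z$ is within $o(1)$ of one of $x_1,\dots,x_m$.

Two of its points $z,z'$ cannot approach the same $x_j$. Indeed, $\|\psi(z)-\psi(z')\|\sim|z-z'|$, and every function $e^{-|\cdot-x_i|^2/2}$ has gradient $o(1)$ on the segment between them. The normalized difference would then be a unit vector in the range of $U$ that is almost orthogonal to the range of $U_0$.

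After relabeling, we conclude that $z_j-x_j=o(1)$. Evaluating $\widetilde\mu-\mu^0$ at the $x_j$ then gives $\beta_j-p_j=o(1)$.

**Uniqueness and Symmetry.** In the coordinates $(\beta_j,z_j-x_j)$, the objective (1), minus a constant, converges in $C^2$ on compact sets to

$$\sum_{j\le m}\big(\beta_j^2-2p_j\beta_je^{-|z_j-x_j|^2}\big).$$

This limit has a positive definite Hessian at $(p_j,0)_{j\le m}$. For large $T$, the objective is thus strictly convex on a fixed small closed ball around that point. Up to relabeling, this ball contains every reduced set that is at least as good as $\mu^0$. So the exact RKME exists and is unique.

Reflecting any of the last $2q$ coordinates preserves the objective and the ball. Hence all points of the RKME lie in the span of $e_1,\dots,e_M$. On that span, the function $\mu_{P_S}$ does not depend on $S$. Neither, therefore, does the RKME.

**Conclusion.** Fix $T$ large enough for all $m$ and $S$, and draw $S$ uniformly. The procedure's input is independent of $S$, and each light point belongs to either job with probability $1/2$. The expected error is at least $q/(3M)$. Finally, $q\ge\min\{M,1/(18\gamma^2)\}$. ∎

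## Appendix D: Proof of Theorem 4

In this appendix, $\lesssim$ hides absolute constants. Write $z=(u,v)\in\mathbb R^A\times\mathbb R^K$, and let $P$ be uniform on the $AK$ points $(e_a,e_b)$. For an integer $J$ chosen below, take

$$K=\lceil M^{2/5}\rceil,\qquad A=\lceil2J^2M/K\rceil.$$

Let $\nu\ge0$ have at most $M$ atoms and uniform error $\varepsilon$. We may assume $\varepsilon\le1$. Put $d\nu'=e^{2-|z|^2}d\nu$. Evaluating both embeddings at $\zeta/2$ gives

$$\Big|\int e^{\zeta\cdot z}\,d(\nu'-P)\Big|\le e^6\varepsilon\qquad\text{for all }|\zeta|\le4.\tag{5}$$

**A Moment Bound.** We need a number $\Gamma\ge\int e^{6|z|}d\nu'$ that does not depend on $J$. If $\nu$ has mass at most one, take $\Gamma=e^{11}$.

In general, each atom of $\nu$ has mass at most $\|\mu_\nu\|_\infty\le2$, and (5) bounds the mass of $\nu'$ by $1+e^6$. When $|z|\ge6+\sqrt{\log M}$, we have $e^{6|z|-|z|^2}\le1/M$. So we may take $\Gamma$ to be a constant multiple of $e^{6\sqrt{\log M}}$.

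**Small Coordinates Carry Little Mass.** The function $p(s)=(e^s-1)^2(e^s-e)^2$ is nonnegative, vanishes at $0$ and $1$, and is at least $s^2$ on $[0,1/2]$. By (5), $\int p(v_b)\,d\nu'\lesssim\varepsilon$ for each $b$. Define

$$\omega(z)=\sum_{b:\,0\le v_b\le1/2}v_b.$$

Then $\omega^2\le K\sum_bp(v_b)$. Positivity of $\nu'$ gives

$$\int\omega^2d\nu'\lesssim K^2\varepsilon.\tag{6}$$

**A Test for Missing Pairs.** For each atom of $\nu$, mark the $J$ indices $a$ with largest $|u_a|$ and the $\min\{J,K\}$ indices $b$ with largest $v_b$. Let $S$ contain the pairs $(a,b)$ marked by a common atom. Then $|S|\le J^2M\le AK/2$.

With $\ell(s)=(\cosh s-1)^2$, define

$$F(z)=\sqrt K\sum_a\ell(u_a)\Big[1-\exp\Big(-K^{-1/2}\sum_{b:\,(a,b)\notin S}v_b\Big)\Big].$$

This is a combination of exponentials with $|\zeta|\le\sqrt5$, whose coefficients have total absolute value $O(A\sqrt K)$. On the data, $F$ vanishes at the pairs in $S$ and is at least $\ell(1)/2$ at the others. By (5),

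$$1\lesssim\int F\,dP\le\int F\,d\nu'+O(A\sqrt K\,\varepsilon).\tag{7}$$

Now let $z$ be an atom of $\nu$. Since $1-e^{-s}\le s$,

$$F(z)\le\sum_a\ell(u_a)\big(\omega(z)+B_a\big),\qquad B_a=\sum_{b:\,(a,b)\notin S,\ v_b>1/2}v_b\le2|z|^2.$$

The bound $\ell(s)\le s^4e^{2|s|}$ gives $\sum_a\ell(u_a)\le|z|^4e^{2|z|}$. We treat the terms $B_a$ in two cases.

- If $z$ did not mark $a$, then $u_a^2\le|z|^2/J$. The sum of $\ell(u_a)$ over these indices is at most $|z|^4e^{2|z|}/J$.
- If $z$ marked $a$, then only unmarked indices $b$ contribute to $B_a$. Thus $B_a=0$ unless $|z|^2>J/4$, and so $B_a\le8|z|^4/J$.

Consequently $F(z)\lesssim e^{3|z|}(\omega(z)+1/J)$. Combining this with (6), (7) and the Cauchy–Schwarz inequality yields, for an absolute constant $c_1$,

$$1\le c_1\big(A\sqrt K\,\varepsilon+K\sqrt{\Gamma\varepsilon}+\Gamma/J\big).$$

Choose $J=\lceil3c_1\Gamma\rceil$. One of the first two terms in parentheses must be at least $1/(3c_1)$. Since $A\sqrt K\lesssim\Gamma^2M^{4/5}$ and $K^2\lesssim M^{4/5}$, either case gives $\varepsilon\gtrsim\Gamma^{-2}M^{-4/5}$. ∎

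## Appendix E: Proof of Theorem 5

It suffices to obtain error $O(\varepsilon)$. We first move the data to a subspace of dimension $O(\varepsilon^{-1}\log(1/\varepsilon))$.

**Projection.** For a linear subspace $V\subset\mathbb R^d$, write $y=y'+y''$ with $y'\in V$ and $y''\perp V$. Form $P_V$ by moving each data point $y$ to $y'$ and multiplying its mass by $e^{-|y''|^2}$.

The functions $\mu_{P_V}$ and $\mu_P$ agree on $V$. So $\mu_{P_V}$ is the orthogonal projection of $\mu_P$ onto the closed span of $\{k(x,\cdot):x\in V\}$. With $s=x''\cdot y''$, the residual is

$$r_V(x)=\int k(x',y')\,e^{-|x''|^2-|y''|^2}(e^{2s}-1)\,dP(y).\tag{8}$$

For a unit vector $b\perp V$, put

$$G_b=\int(b\cdot y)\,e^{-|y''|^2}k(y',\cdot)\,dP(y).$$

Adding $b$ to $V$ decreases $\|r_V\|^2$ by

$$\iint k(y',z')\,e^{-|y''|^2-|z''|^2}\big(e^{2(b\cdot y)(b\cdot z)}-1\big)\,dP(y)\,dP(z)\ge2\|G_b\|^2.\tag{9}$$

The inequality holds because every term of the exponential series contributes a nonnegative amount.

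**Finding the Subspace.** Start with the span of $O(\varepsilon^{-1}\log(1/\varepsilon))$ samples from $P$. With probability at least $0.8$, the conclusion of Fact 3 holds and, by Fact 1, $\|r_V\|^2\le\varepsilon$.

While some unit vector $b\perp V$ has $\|G_b\|>\varepsilon$, add it to $V$. This is an eigenvalue computation, because $\|G_b\|^2$ is an explicit quadratic form in $b$. A constant-factor approximation would also suffice. By (9), there are at most $1/(2\varepsilon)$ additions on the event above, and we stop after that many in any case.

**Uniform Error.** Split $e^{2s}-1$ in (8) into $2s$ and a remainder. The linear part contributes at most $2|x''|e^{-|x''|^2}\max_b\|G_b\|\le\varepsilon$ in absolute value. For the remainder, the inequality $e^s-1-s\le|e^s-1|\,|e^{-s}-1|$ gives

$$0\le e^{2s}-1-2s\le2(e^s-1)^2+(e^{-s}-1)^2.$$

The vectors $a_\pm=\psi(x'\pm x'')-e^{-|x''|^2/2}\psi(x')$ have norm at most one and satisfy

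$$\langle a_\pm,\psi(y)\rangle^2=k(x',y')\,e^{-|x''|^2-|y''|^2}(e^{\pm s}-1)^2.$$

In particular, they are orthogonal to $\psi(y)$ for every $y\in V$, including the initial samples. Fact 3 bounds the contribution of the remainder by $3\varepsilon$. Hence $\|r_V\|_\infty\le4\varepsilon$.

**Subsampling.** Normalize $P_V$ and draw $O(\varepsilon^{-2})$ samples from it. By Fact 1, this changes its embedding by at most $\varepsilon$ with probability at least $0.9$.

Apply Fact 2 inside $V$ and restore the total mass of $P_V$. This leaves

$$O\big(\varepsilon^{-1}\sqrt{\dim V\,\log(1/\varepsilon)}\big)=O\big(\varepsilon^{-3/2}\log(1/\varepsilon)\big)$$

points. The error bound extends from $V$ to $\mathbb R^d$, because $k(x,y)=e^{-|x''|^2}k(x',y)$ for $y\in V$.

Finally, spread the missing mass evenly over $\lceil1/\varepsilon\rceil$ collinear points at unit spacing. This changes the embedding by $O(\varepsilon)$ uniformly and produces a probability distribution. ∎
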